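# Primal Convergence of Alternating Direction Methods without Lagrange Multipliers: A Theorem for Convex Quadratic Constraints and a Counterexample for Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating direction method converges on a convex quadratically constrained quadratic semidefinite program whose KKT system is solvable. We study the primal iterates of the classical method and of its linearized modification when this assumption is dropped. Suppose first that there is no semidefinite constraint and that each quadratic constraint, taken alone, can be satisfied. We prove that the primal iterates converge if and only if the objective is bounded below on the set of points of least weighted constraint violation. The limit then minimizes the objective over that set. Feasibility, constraint qualifications, uniqueness and boundedness of solutions are not required. With the semidefinite constraint, convergence still holds if such a minimizer exists and is either unique or positive definite. In general it fails. We give a linear semidefinite program of order ten with a compact feasible set and no duality gap. For all admissible parameters, there is a nonempty open set of starting points from which neither the primal iterates nor their averages converge on this program.

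**Key Words:** Alternating direction method, Convex quadratic constraints, Douglas–Rachford splitting, Infeasibility, Semidefinite programming

## 1. Introduction

Write $\mathbb S^n$ for the real symmetric matrices of order $n$ with the Frobenius inner product, and $\mathbb S^n_+$ for the positive semidefinite cone. This paper concerns the problem

$$
\begin{aligned}
\min\quad & q_0(X)\equiv \tfrac12\langle X,Q_0X\rangle+\langle B_0,X\rangle\\
\text{s.t.}\quad & X\in\Omega_i\equiv\{Y: \tfrac12\langle Y,Q_iY\rangle+\langle B_i,Y\rangle+c_i\le0\},\quad i=1,\dots,m,\\
& X\in K,
\end{aligned}\tag{1.1}
$$

where the $Q_i$ are self-adjoint positive semidefinite operators and each $\Omega_i$ is nonempty. For $K=\mathbb S^n_+$ this is the convex quadratically constrained quadratic semidefinite program (CQCQSDP). When $K$ is the whole space, it is a convex quadratically constrained quadratic program (QCQP).

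Sun and Zhang [18] proposed a modified alternating direction method (ADM) for CQCQSDP that needs one projection onto each constraint set per iteration. They proved that it converges provided that the KKT system has a solution. With curved constraints this proviso matters. The problem

$$\min\ w\quad\text{s.t.}\quad w^2\le t,\quad t\le 0$$

has a solution but no multiplier. Infeasible data, which [18] reports for its trust-region covariance model, lead to the same difficulty. After the constraints are shifted by the smallest amount that restores feasibility, they merely touch, and the shifted problem need not have a multiplier either. The quantity of interest, however, is the primal iterate $X^k$. Does it converge even when the multipliers do not?

Eckstein and Bertsekas [8] showed that the full primal–dual sequence is unbounded when no KKT point exists. Banjac et al. [1] extracted certificates of infeasibility from its successive differences. Ryu, Liu and Yin [17] proved that, under strong duality, the averages and the lower limit of the objective values are still correct. These results do not give convergence of $X^k$.

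Bauschke and Moursi proved convergence of the primal, or "shadow", sequence of Douglas–Rachford splitting for two-set feasibility problems with an attained gap [2]. They later treated possibly inconsistent optimization problems [3]. The hypotheses in [3] include solvability of the "normal problem", which amounts to a KKT point for the shifted problem. Least-violation problems have been studied for the augmented Lagrangian method by Chiche and Gilbert [5] and by Dai and Zhang [6]. Recent local analyses of splitting methods for conic programs [7, 9] take place near a KKT point.

We show that the answer depends on the type of constraint.

- For QCQP, $X^k$ converges exactly when $q_0$ is bounded below on the set of least violation, and the limit minimizes $q_0$ over that set (Theorem 3.5). In particular, the method converges on every feasible convex QCQP with a finite optimal value.
- For CQCQSDP, $X^k$ converges to such a minimizer if there is exactly one, or if one of them is positive definite (Corollary 3.6).
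- There is a linear semidefinite program with a compact feasible set and no duality gap on which, from an open set of starting points, $X^k$ oscillates forever. So do its averages (Theorem 4.1).

As far as we know, neither the unconditional result for QCQP nor a counterexample of this kind has appeared before.

Several ingredients are borrowed. Inequality (3.2) is of the type used in [17]. The last step in the proof of Theorem 3.3 adapts Opial's argument [13], with moving orbits in place of fixed points. The geometric condition in that theorem is a counterpart of Rockafellar's faithful convexity [15]. The counterexample uses almost-orbits in the sense of Miyadera and Kobayasi [12].

Section 2 recalls the two algorithms and defines the least-violation problem. Section 3 contains the convergence theorems, and Section 4 the counterexample. Section 5 closes with open questions.

## 2. The Algorithms

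In Sections 2 and 3, $K,\Omega_1,\dots,\Omega_m$ may be any nonempty closed convex subsets of a Euclidean space $\mathbb E$, unless stated otherwise. Fix $\beta_1,\dots,\beta_m>0$ and give $\mathbb E^m$ the inner product $\sum_i\beta_i\langle Y_i,Y_i'\rangle$. Put

$$\Omega=\Omega_1\times\dots\times\Omega_m,\qquad JX=(X,\dots,X),\qquad\text{so that}\quad J^*Y=\sum_i\beta_iY_i .$$

We write $P_C$ for the projection onto a set $C$, $N_C$ for its normal cone, and $\iota_C$ for its indicator function. For any sequence, $\Delta a^k=a^{k+1}-a^k$.

**Algorithm 2.1. The Original and the Modified ADM**

Choose $M=0$, or $M=\gamma I-Q_0$ with $\gamma\ge\lambda_{\max}(Q_0)$. Write $\|X\|_M^2=\langle X,MX\rangle$.

*Step 1.* $X^{k+1}=\arg\min_{X\in K}\big\{q_0(X)+\tfrac12\|JX-Y^k+U^k\|^2+\tfrac12\|X-X^k\|_M^2\big\}$.

*Step 2.* $Y^{k+1}=P_\Omega(JX^{k+1}+U^k)$.

*Step 3.* $U^{k+1}=U^k+JX^{k+1}-Y^{k+1}$.

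The multipliers of [18] are $\lambda_i=-\beta_iU_i$. The choice $M=0$ gives the original ADM, which is a form of Douglas–Rachford splitting [8, 10]. The other choice gives the modified ADM, in which Step 1 is a single projection onto $K$.

After one iteration we have $X^k\in K$ and $U^k\in N_\Omega(Y^k)$. We renumber so that this holds for all $k\ge0$. With $Z^k=Y^k+U^k$ we then have

$$Y^k=P_\Omega Z^k,\qquad Z^{k+1}=JX^{k+1}+U^k,\qquad \Delta Z^k=JX^{k+1}-Y^k, \tag{2.1}$$

and Step 1 says that

$$-J^*(U^k+\Delta Z^k)-M\Delta X^k\in\partial(q_0+\iota_K)(X^{k+1}). \tag{2.2}$$

Thus $z^k=(X^k,Z^k)$ obeys an iteration $z^{k+1}=Tz^k$. We measure it in the seminorm $\|z\|_G^2=\|X\|_M^2+\|Z\|^2$. The following property is standard, and we include the proof for the sake of its third term.

**Lemma 2.2.** *Let $\delta$ denote the difference between corresponding quantities in two runs of the algorithm. Then $\langle\delta Y^k,\delta U^k\rangle\ge0$ and*

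$$\|\delta z^{k+1}\|_G^2+\|\delta\Delta z^k\|_G^2+2\langle\delta Y^k,\delta U^k\rangle\le\|\delta z^k\|_G^2. \tag{2.3}$$

**Proof.** The first claim is the monotonicity of $N_\Omega$. Monotonicity in (2.2), together with (2.1), gives

$$\langle\delta Y^k+\delta\Delta Z^k,\ \delta U^k+\delta\Delta Z^k\rangle+\langle\delta X^{k+1},M\delta\Delta X^k\rangle\le0 .$$

The left side equals $\langle\delta Y^k,\delta U^k\rangle+\langle\delta z^{k+1},\delta\Delta z^k\rangle_G$. Expanding $\|\delta z^{k+1}-\delta\Delta z^k\|_G^2$ yields (2.3). □

We treat feasible and infeasible problems together. Define

$$F_0=\arg\min_{X\in K}\sum_{i=1}^m\beta_i\operatorname{dist}^2(X,\Omega_i),\qquad F=\arg\min_{X\in F_0}q_0(X).$$

If (1.1) is feasible, $F_0$ is its feasible set and $F$ is its solution set. If $F_0\neq\emptyset$, the convex set $JK-\Omega$ has an element $g$ of least norm, and $F_0=\{X\in K:JX-g\in\Omega\}$.

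Let $X^*\in F_0$ and $Y^*=JX^*-g$. The variational characterization of $g$ shows that, for all $X\in K$ and $Y\in\Omega$,

$$\langle g,J(X-X^*)\rangle\ge0,\qquad 0\le\langle g,Y^*-Y\rangle\le\langle g,JX-Y-g\rangle. \tag{2.4}$$

## 3. Convergence Results

Assume that $F_0\ne\emptyset$. Fix $X^*\in F_0$, let $Y^*=JX^*-g$, and put

$$
\begin{aligned}
r^k&=JX^{k+1}-Y^k-g, & \ell_k&=q_0(X^{k+1})+\langle U^k,r^k\rangle,\\
\tilde z^k&=(X^k-X^*,\ \tilde Z^k), & \tilde Z^k&=Z^k-JX^*-kg,\\
b_k&=\|\Delta z^k\|_G^2-\|g\|^2 .
\end{aligned}
$$

Note that $\Delta\tilde Z^k=r^k$, and that $\langle r^k,g\rangle\ge0$ by (2.4).

**Proposition 3.1.** *For all $k\ge0$,*

$$\ell_k\le q_0(X^*)-\langle r^k,J(X^{k+1}-X^*)\rangle-\langle M\Delta X^k,X^{k+1}-X^*\rangle, \tag{3.1}$$

$$q_0(X^{k+1})-q_0(X^*)+(k+1)\langle r^k,g\rangle\le-\langle\Delta\tilde z^k,\tilde z^{k+1}\rangle_G, \tag{3.2}$$

$$\ell_{k+1}-\ell_k\ge\|r^k-\Delta Y^k\|^2-\langle\Delta Y^k,J\Delta X^{k+1}\rangle-\langle M\Delta X^k,\Delta X^{k+1}\rangle, \tag{3.3}$$

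$$b_k=\|\Delta\tilde z^k\|_G^2+2\langle r^k,g\rangle,\qquad b_k-b_{k+1}\ge\|\Delta r^k\|^2 . \tag{3.4}$$

**Proof.** Since $J(X^{k+1}-X^*)=r^k+Y^k-Y^*$ and $\Delta Z^k=r^k+g$,

$$
\begin{aligned}
\langle U^k+\Delta Z^k,J(X^{k+1}-X^*)\rangle={}&\langle U^k,r^k\rangle+\langle r^k,J(X^{k+1}-X^*)\rangle\\
&+\langle U^k,Y^k-Y^*\rangle+\langle g,J(X^{k+1}-X^*)\rangle .
\end{aligned}
$$

The last two terms are nonnegative. Hence the subgradient inequality from (2.2), evaluated at $X^*$, gives (3.1). By (2.1),

$$U^k+J(X^{k+1}-X^*)=\tilde Z^{k+1}+(k+1)g,$$

so (3.2) is a rearrangement of (3.1).

Next evaluate the same subgradient inequality at $X^{k+2}$. Since $U^k+\Delta Z^k=U^{k+1}+\Delta Y^k$,

$$q_0(X^{k+2})-q_0(X^{k+1})\ge-\langle U^{k+1}+\Delta Y^k,J\Delta X^{k+1}\rangle-\langle M\Delta X^k,\Delta X^{k+1}\rangle .$$

Moreover, because $\langle U^k,\Delta Y^k\rangle\le0$,

$$
\begin{aligned}
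\langle U^{k+1},r^{k+1}\rangle-\langle U^k,r^k\rangle&=\langle U^{k+1},J\Delta X^{k+1}-\Delta Y^k\rangle+\langle\Delta U^k,r^k\rangle\\
&\ge\langle U^{k+1},J\Delta X^{k+1}\rangle+\langle\Delta U^k,r^k-\Delta Y^k\rangle .
\end{aligned}
$$

The vector $s=r^k-\Delta Y^k=JX^{k+1}-Y^{k+1}-g$ satisfies $\Delta U^k=g+s$, and $\langle g,s\rangle\ge0$ by (2.4). Adding the two inequalities proves (3.3).

The identity in (3.4) follows from $\Delta Z^k=r^k+g$. The inequality is (2.3) applied to the runs $\{z^{k+1}\}$ and $\{z^k\}$. □

The next result identifies the cluster points. Its proof shows that the size of the steps is governed by the size of the primal iterates, even when the multipliers are unbounded.

**Proposition 3.2.** *Suppose that $F\neq\emptyset$ and that either $F$ or $\{X^k\}$ is bounded. Then $\{X^k\}$ is bounded, $r^k\to0$, and every cluster point of $\{X^k\}$ lies in $F$.*

**Proof.** If $\{X^k\}$ is bounded, intersect $K$ with a closed ball that contains the sequence and a point of $F$. This changes neither the iterates nor $g$, and it replaces $F$ by a nonempty bounded subset. So we may assume that $F$ is bounded. Take $X^*\in F$ and set $f^*=q_0(X^*)$. Below, $\lesssim$ means inequality up to a factor independent of $k$.

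*(a) Approximate multipliers.* The closed convex function

$$[q_0(X)-f^*]_+ +\operatorname{dist}(JX-g,\Omega)+\iota_K(X)$$

has the nonempty bounded set $F$ as its set of minimizers. It therefore grows at least linearly [14, Sections 8 and 27]. Thus, for some $C$ and all $X\in K$, $Y\in\Omega$,

$$\|X-X^*\|\le C\big(1+[q_0(X)-f^*]_+ +\|JX-Y-g\|\big). \tag{3.5}$$

Consider the convex function

$$\varphi(r)=\inf\{q_0(X):X\in K,\ Y\in\Omega,\ JX-Y-g=r\}.$$

We have $\varphi(0)=f^*$. By (3.5) and compactness, $\varphi$ is lower semicontinuous at $0$. So it has an $\varepsilon$-subgradient $-V_\varepsilon$ at $0$ for every $\varepsilon>0$, and

$$q_0(X^{k+1})\ge f^*-\varepsilon-\langle V_\varepsilon,r^k\rangle. \tag{3.6}$$

The right side of (3.2) equals $\frac12(\|\tilde z^k\|_G^2-\|\tilde z^{k+1}\|_G^2-\|\Delta\tilde z^k\|_G^2)$. Insert (3.6) and sum to obtain

$$\tfrac12\|\tilde z^k\|_G^2+\sum_{l<k}\Big(\tfrac12\|\Delta\tilde z^l\|_G^2+(l+1)\langle r^l,g\rangle\Big)\le\tfrac12\|\tilde z^0\|_G^2+\varepsilon k+\langle V_\varepsilon,\tilde Z^k-\tilde Z^0\rangle .$$

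Since $\langle V_\varepsilon,\tilde Z^k\rangle\le\|V_\varepsilon\|^2+\frac14\|\tilde z^k\|_G^2$ and $\varepsilon$ is arbitrary,

$$\|\tilde z^k\|_G^2+\sum_{l<k}\big(\|\Delta\tilde z^l\|_G^2+(l+1)\langle r^l,g\rangle\big)=o(k). \tag{3.7}$$

By (3.4), $b_k$ is nonnegative and nonincreasing. Hence $b_k\to0$ and $r^k\to0$.

By (2.4), $Y^*=P_\Omega(JX^*+kg)$, so $\|Y^k-Y^*\|\le\|\tilde Z^k\|$. As $U^k=\tilde Z^k+(k+1)g+Y^*-Y^k$, it follows that

$$\|U^k-(k+1)g\|\le2\|\tilde Z^k\|=o(\sqrt k). \tag{3.8}$$

*(b) A bound on the steps.* Put

$$D_k=1+\max_{l\le k}\|Y^l-Y^*\|,\qquad a_k=\sqrt{kb_k},\qquad E_k=1+D_{2k}a_k .$$

We claim that $a_k\lesssim D_k$. Since $\Delta Z^k$ is bounded, we have $D_{k+1}\lesssim D_k$ and $\|X^{k+1}-X^*\|\lesssim D_k$. Let $k\ge2$.

Firm nonexpansiveness of $P_\Omega$ gives $\|\Delta Y^l\|^2\le\langle\Delta Y^l,r^l+g\rangle$. Summation by parts then yields

$$
\begin{aligned}
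\sum_{l=k}^{2k}\|\Delta Y^l\|^2\le{}&\langle Y^{2k+1}-Y^*,r^{2k}\rangle-\langle Y^k-Y^*,r^k\rangle\\
&-\sum_{l=k}^{2k-1}\langle Y^{l+1}-Y^*,\Delta r^l\rangle+\langle Y^{2k+1}-Y^k,g\rangle .
\end{aligned}
$$

By (3.4), $\|r^l\|\le\sqrt{b_k}$ for $l\ge k$, and $\sum_{l\ge k}\|\Delta r^l\|^2\le b_k$. By the Cauchy–Schwarz inequality, the first three terms therefore total at most $3D_{2k+1}a_k$. The fourth is at most $\langle r^k,g\rangle\le b_k$, by (2.4). Since $J\Delta X^{l+1}=\Delta Y^l+\Delta r^l$, we conclude that

$$\sum_{l=k}^{2k}\big(\|\Delta Y^l\|^2+\|\Delta X^{l+1}\|^2\big)\lesssim E_k. \tag{3.9}$$

Inequality (3.1) gives $\ell_{2k}-f^*\lesssim D_{2k}\sqrt{b_k}$. On the other side, (3.6) with $\varepsilon=1$, (3.8) and $\langle r^{k+1},g\rangle\ge0$ give

$$f^*-\ell_{k+1}\le1-\langle U^{k+1}-V_1,r^{k+1}\rangle\lesssim1+a_k .$$

Sum (3.3) over $l=k+1,\dots,2k-1$ and use (3.9). The result is $\sum_{l=k+1}^{2k-1}\|r^l\|^2\lesssim E_k$. By (3.7), the sum of $\langle r^l,g\rangle$ over the same range is $o(1)$. Together with (3.9) and (3.4), this shows that

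$$(k-1)b_{2k}\le\sum_{l=k+1}^{2k-1}b_l\lesssim E_k .$$

Consequently $(a_{2k}/D_{2k})^2\lesssim1+a_k/D_k$, so $a_k/D_k$ is bounded along the powers of two. The monotonicity of $b_k$ and $D_k$ extends the bound to all $k$. This proves the claim.

*(c) Conclusion.* By (3.2), (3.7) and the claim,

$$q_0(X^{k+1})-f^*\le\sqrt{b_k}\,\|\tilde z^{k+1}\|_G=o(D_k).$$

Now (3.5) gives $\|Y^k-Y^*\|\le O(1)+o(D_k)$, which forces $D_k$ to be bounded. Hence $\{X^k\}$ is bounded and $\limsup q_0(X^k)\le f^*$. Since $r^k\to0$, every cluster point lies in $F_0$, and therefore in $F$. □

It remains to exclude motion along $F$ and to remove the boundedness assumption. Call a closed convex set $C$ *cylindrical along a subspace $L$ at $y\in C$* if it coincides near $y$ with a closed convex set $\hat C$ satisfying $\hat C+L=\hat C$.

**Theorem 3.3.** *Suppose that $F\ne\emptyset$. Let $X^*$ be a relative interior point of $F$, and let $L$ be the subspace parallel to the affine hull of $F$. Assume that $K$ is cylindrical along $L$ at $X^*$, and that each $\Omega_i$ is cylindrical along $L$ at $X^*-g_i$. Then, from every starting point, $\{X^k\}$ converges to a point of $F$.*

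**Proof.** Since $q_0$ is constant on $F$, we have $Q_0h=0$ and $\langle B_0,h\rangle=0$ for $h\in L$. So $q_0$ is invariant under translation by $L$, and $M$ commutes with $P_L$.

*(a) An auxiliary problem.* Replace $K$ and the $\Omega_i$ by the corresponding invariant sets $\hat K$ and $\hat\Omega_i$. Local minimizers of convex problems are global. Hence the new problem has the same vector $g$, and its solution set $\hat F$ coincides with $F$ near $X^*$. Being convex and invariant under $L$, the set $\hat F$ equals $X^*+L$.

The new problem restricted to $L^\perp$ thus has the unique solution $P_{L^\perp}X^*$. By Proposition 3.2, any run of the algorithm on the restricted problem has primal iterates converging to this point. Such a run is also a run of the unrestricted new problem, because the subproblems split along $L\oplus L^\perp$. It remains a run when $(h,Jh)$ is added to every $z^k$, for any fixed $h\in L$.

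Taking $h=P_LX^*$, we obtain a run $\{\hat z^k\}$ of the new problem such that

$$\hat X^k\to X^*,\qquad \hat Y^k\to Y^*,\qquad \hat U_i^k\in L^\perp,$$

and $\langle\hat z^k,(h,Jh)\rangle_G$ is independent of $k$ for each $h\in L$.

*(b) Comparison orbits.* There are $k_0$ and $\rho>0$ with the following property. For $k\ge k_0$ and $h\in L$ with $\|h\|\le\rho$, the points $\hat X^{k+1}+h$ and $\hat Y^k+Jh$ lie in the open neighborhoods where the old and new sets agree. These points then solve the subproblems for the original sets as well. Therefore

$$\{\hat z^k+(h,Jh)\}_{k\ge k_0}\ \text{ is an orbit of }T\qquad(h\in L,\ \|h\|\le\rho). \tag{3.10}$$

Let $\{z^k\}$ be any run on the original problem. By Lemma 2.2 and (3.10) with $h=0$, the sequence $Z^k-\hat Z^k$ is bounded. So is $Y^k-\hat Y^k=P_\Omega Z^k-P_\Omega\hat Z^k$ for $k\ge k_0$. Since $\Delta Z^k$ is bounded too, (2.1) shows that $\{X^k\}$ is bounded. By Proposition 3.2 its cluster points lie in $F\subset X^*+L$. Thus $P_{L^\perp}X^k$ converges.

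*(c) The component in $L$.* By (3.10), the numbers $\|z^k-\hat z^k-(h,Jh)\|_G^2$ are eventually nonincreasing for each small $h\in L$. Subtracting the case $h=0$ shows that $\langle z^k,(h,Jh)\rangle_G$ converges. By (2.1), this means that

$$P_L\big[(M+J^*J)X^{k+1}+J^*U^k\big]\quad\text{converges}. \tag{3.11}$$

Monotonicity of $N_\Omega$ and (3.10) give $\langle Y^k-\hat Y^k-Jh,\,U^k-\hat U^k\rangle\ge0$ for the same $h$. Since $\langle Jh,\hat U^k\rangle=0$,

$$\rho\,\|P_LJ^*U^k\|\le\langle Y^k-\hat Y^k,U^k-\hat U^k\rangle .$$

The right side is summable by (2.3), so $P_LJ^*U^k\to0$. The operator $M+J^*J$ is invertible and commutes with $P_L$. Hence (3.11) implies that $P_LX^k$ converges, and the proof is complete. □

For quadratic constraints, the hypothesis of Theorem 3.3 is automatic.

**Lemma 3.4.** *Let $C$ be defined by finitely many convex quadratic inequalities. Let $D\subset C$ be convex, and let $y$ be a relative interior point of $D$. Then $C$ is cylindrical at $y$ along the subspace $L$ parallel to the affine hull of $D$.*

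**Proof.** Let $\hat C$ be defined by the inequalities that are active at $y$. It agrees with $C$ near $y$. An active function $q$ attains its maximum over $D$ at a relative interior point, so it is constant on $D$. As was seen for $q_0$, it is then invariant under translation by $L$. □

**Theorem 3.5.** *Let $K,\Omega_1,\dots,\Omega_m$ be nonempty sets, each defined by finitely many convex quadratic inequalities; $K=\mathbb E$ is allowed. Then $F_0\ne\emptyset$, and the following holds from every starting point.*

1. *If $q_0$ is bounded below on $F_0$, then $\{X^k\}$ converges to a minimizer of $q_0$ over $F_0$.*
2. *Otherwise $\liminf q_0(X^k)=-\infty$, and $\{X^k\}$ is unbounded.*

**Proof.** We use the following theorem [11, 19]: a convex quadratic function that is bounded below on a nonempty set defined by finitely many convex quadratic inequalities attains its infimum there.

Applied to $\|JX-Y\|^2$ on $K\times\Omega$, it gives $F_0\neq\emptyset$. In case 1, applied to $q_0$ on $F_0=\{X\in K:JX-g\in\Omega\}$, it gives $F\ne\emptyset$. Lemma 3.4, with $D=F$ and $D=F-g_i$, verifies the hypotheses of Theorem 3.3.

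For case 2, summing (3.2) gives

$$\sum_{l<k}\big(q_0(X^{l+1})-q_0(X^*)\big)\le\tfrac12\|\tilde z^0\|_G^2 .$$

Hence $\liminf q_0(X^k)\le q_0(X^*)$ for every $X^*\in F_0$. □

**Corollary 3.6.** *Consider (1.1) with $K=\mathbb S^n_+$. If $F$ is a singleton or contains a positive definite matrix, then $\{X^k\}$ converges to a point of $F$ from every starting point.*

**Proof.** Lemma 3.4 covers the sets $\Omega_i$. In the first case $L=\{0\}$, and we take $\hat K=K$. In the second, every relative interior point of $F$ is positive definite, and we take $\hat K=\mathbb S^n$. □

The covariance model of [18] minimizes $\frac12\|X-C\|^2$ subject to a trust region, linear constraints and $X\succeq0$. The trust region makes $F_0$ nonempty and compact, and strict convexity makes $F$ a singleton. So, when each $\Omega_i$ is nonempty, $X^k$ converges on every instance of that model, including the infeasible ones. This includes the value $\gamma=\lambda_{\max}(Q_0)=1$ used in the experiments of [18].

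## 4. The Semidefinite Case

We now show that Corollary 3.6 fails for general $F$. Take $n=10$ and $m=1$. Let $\Omega$ be the seven-dimensional affine space of block diagonal matrices

$$
\operatorname{Diag}\left(
\begin{bmatrix}1+u&s_1\\ s_1&x_1\end{bmatrix},
\begin{bmatrix}s_1&x_1\\ x_1&-t\end{bmatrix},
\begin{bmatrix}1-u&s_2\\ s_2&x_2\end{bmatrix},
\begin{bmatrix}s_2&x_2\\ x_2&-t\end{bmatrix},
\begin{bmatrix}1&w\\ w&t\end{bmatrix}\right). \tag{4.1}
$$

Let $X_c$ be the member in which all seven variables vanish. Let $P$ be the orthogonal projector onto $\Omega-X_c$, and put $\Pi=I-P$. Then $\Omega$ is given by the single convex quadratic inequality $\|\Pi(X-X_c)\|^2\le0$. Choose $B_0$ so that the problem reads

$$\min\ \langle B_0,X\rangle=-3x_1-3x_2-8w\quad\text{s.t.}\quad X\in\Omega,\quad X\succeq0. \tag{4.2}$$

Feasibility forces $t=0$, then $w=x_1=x_2=0$, and then $s_1=s_2=0$. So the feasible set is the segment

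$$\{X_c+uH:|u|\le1\},\qquad H=E_{11}-E_{55},$$

where $E_{jj}$ is the $j$th diagonal matrix unit. Every feasible point is optimal, with value $0$.

Here $Q_0=0$, so both versions of Algorithm 2.1 are covered by $M=\gamma I$ with $\gamma\ge0$. Put

$$\beta=\beta_1,\qquad \kappa=\beta+\gamma,\qquad \nu=2/\sqrt{\beta\kappa}.$$

In this section, unsubscripted norms are Frobenius norms. Step 1 becomes

$$X^{k+1}=P_{\mathbb S^n_+}\big[\kappa^{-1}\big(\gamma X^k-B_0+\beta(Y^k-U^k)\big)\big]. \tag{4.3}$$

**Theorem 4.1.** *Problem (4.2) has no duality gap. For all $\beta>0$, $\gamma\ge0$ and $\varepsilon>0$, there are a number $\psi_0$ and a nonempty open set of starting points $(X^0,Y^0,U^0)$ from which*

$$\limsup_{k\to\infty}\Big|X^k_{11}-1-\tfrac12\sin(\nu\log k+\psi_0)\Big|\le\varepsilon. \tag{4.4}$$

*If $\varepsilon<1/(2\sqrt{1+\nu^2})$, neither $X^k$ nor $\frac1k\sum_{l=1}^kX^l$ converges.*

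The mechanism is as follows. The last block drives two multipliers to infinity at the rate $k^{1/3}$. Their difference and the variable $u$ form an oscillator with frequency of order $1/k$ and damping of order $k^{-4/3}$. The total rotation is infinite, while the total damping is finite.

**Proof.** Let $y_0$ be large. Constants in $O(\cdot)$ depend only on $\beta$ and $\gamma$.

*(a) Two matrix curves.* For $\tau\ge0$, define $y(\tau)$, $\psi(\tau)$, $u(\tau)$ and $\eta(\tau)$ by

$$y'=\frac\beta6\big(y^{-2}+y^{-3}\big),\quad y(0)=y_0,\qquad \psi=3\nu\log\frac{y+1}{y_0+1},\qquad u=\frac{\sin\psi}2,\qquad\eta=\frac{\cos\psi}{2\nu}.$$

Then $\psi'=\frac{\nu\beta}2y^{-3}$, so

$$u'=\frac2\kappa\,\eta\,y^{-3},\qquad\eta'=-\frac\beta2\,u\,y^{-3}. \tag{4.5}$$

Also $(y^3)'=\frac\beta2(1+1/y)$. Hence $y^3\ge y_0^3+\beta\tau/2$, and $\psi(\tau)=\nu\log\tau+\psi_0+o(1)$ for some $\psi_0$.

Set

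$$y_1=y-\eta,\qquad y_2=y+\eta,\qquad y_3=y,\qquad\theta_j=1/y_j,$$

and define

$$A_j=\begin{bmatrix}1&\theta_j\\ \theta_j&\theta_j^2\end{bmatrix},\qquad R_j=\begin{bmatrix}\theta_j^2&-\theta_j\\ -\theta_j&1\end{bmatrix}.$$

These matrices are positive semidefinite, and $A_jR_j=0$. Let

$$
\begin{aligned}
\hat X&=\operatorname{Diag}\big((1+u)A_1,\ (1+u)\theta_1A_1,\ (1-u)A_2,\ (1-u)\theta_2A_2,\ A_3\big),\\
S&=\operatorname{Diag}\big(R_1,\ 2y_1R_1,\ R_2,\ 2y_2R_2,\ 4yR_3\big).
\end{aligned}
$$

Then $\hat X\succeq0$, $S\succeq0$ and $\hat XS=0$. In particular,

$$P_{\mathbb S^n_+}[\hat X-S/\kappa]=\hat X. \tag{4.6}$$

For an arbitrary matrix $X$ of the form (4.1), the terms in $s_1$, $s_2$ and $t$ cancel in $\langle S,X\rangle$, leaving

$$\langle S,X\rangle=\langle B_0,X\rangle+X_{11}\theta_1^2+X_{55}\theta_2^2+4\theta_3 .$$

Therefore

$$P(S-B_0)=\tfrac12(\theta_1^2-\theta_2^2)H. \tag{4.7}$$

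The same computation with $\eta=0$ gives a dual feasible matrix $S$ with dual value $-2y^{-2}-4y^{-1}$. This tends to $0$ as $y\to\infty$, so there is no duality gap.

*(b) Approximate differential equations.* We have $\theta_j'=O(y^{-4})$ and $u'=O(y^{-3})$. Hence

$$\hat X'=u'H+O(y^{-4}),\qquad\Pi\hat X'=O(y^{-4}),\qquad PS'=O(y^{-4}), \tag{4.8}$$

where the last estimate uses (4.7). Since $\frac12(\theta_1^2-\theta_2^2)=2\eta y^{-3}+O(y^{-5})$, equations (4.5) and (4.7) give

$$\kappa\hat X'=P(S-B_0)+O(y^{-4}). \tag{4.9}$$

All entries of $S'$ are $O(y^{-4})$, except those in positions $(4,4)$, $(8,8)$ and $(10,10)$. These equal $2y_1'$, $2y_2'$ and $4y'$. The matrix $\hat X$ satisfies all the linear relations that define $\Omega$, except

$$X_{44}+X_{10,10}=0\qquad\text{and}\qquad X_{88}+X_{10,10}=0 .$$

For the matrix $\hat X-S'/\beta$, the left sides of these two relations are

$$(1\pm u)y^{-3}+y^{-2}-\frac{6y'\mp2\eta'}\beta+O(y^{-4}).$$

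By the equations for $y'$ and $\eta'$, both are $O(y^{-4})$. Thus $\hat X-S'/\beta$ lies within $O(y^{-4})$ of $\Omega$, that is,

$$\Pi S'=\beta\,\Pi(\hat X-X_c)+O(y^{-4}). \tag{4.10}$$

*(c) An almost-orbit.* Put $e_k=y(k)^{-4}$, $\hat X^k=\hat X(k)$, $S^k=S(k)$, and

$$\hat Y^k=P_\Omega\hat X^k,\qquad\hat U^k=\beta^{-1}\Pi(S^k-B_0),\qquad\hat z^k=(\hat X^k,\ \hat Y^k+\hat U^k).$$

Note that $P_\Omega(\hat Y^k+\hat U^k)=\hat Y^k$ and $\hat X^k-\hat Y^k=\Pi(\hat X^k-X_c)$. Integrating (4.9) and (4.10) over $[k,k+1]$ and using (4.8), we get

$$P(S^{k+1}-B_0)=\kappa\Delta\hat X^k+O(e_k), \tag{4.11}$$

$$\beta\Delta\hat U^k=\beta(\hat X^j-\hat Y^j)+O(e_k),\qquad j=k,\ k+1. \tag{4.12}$$

Now $S^{k+1}-B_0=\beta\hat U^k+\beta\Delta\hat U^k+P(S^{k+1}-B_0)$. Substituting (4.11), and (4.12) with $j=k$, gives

$$\gamma\hat X^k-B_0+\beta(\hat Y^k-\hat U^k)=\kappa\hat X^{k+1}-S^{k+1}+O(e_k).$$

By (4.3) and (4.6), the first component of $T\hat z^k$ is $\hat X^{k+1}+O(e_k)$. By (2.1), and (4.12) with $j=k+1$, its second component is

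$$\hat X^{k+1}+\hat U^k+O(e_k)=\hat Y^{k+1}+\hat U^{k+1}+O(e_k).$$

Hence $T\hat z^k=\hat z^{k+1}+O(e_k)$. Moreover,

$$\sum_{k\ge0}e_k\le\sum_{k\ge0}\big(y_0^3+\beta k/2\big)^{-4/3}=O(1/y_0).$$

*(d) Conclusion.* Since $u(0)=0$, we have $\hat X^0=X_c+O(1/y_0)$. Start the algorithm at $(X_c,X_c,\hat U^0)$, or at any point within distance $1/y_0$ of it. One iteration is a Lipschitz function of the starting point, so $z^1=\hat z^1+O(1/y_0)$. By Lemma 2.2 and part (c),

$$\|z^k-\hat z^k\|_G=O(1/y_0)\quad\text{uniformly in }k\ge1 .$$

The map $Z\mapsto2P_\Omega Z-Z=Y-U$ is nonexpansive. Thus (4.3) shows that $X^{k+1}$ is a Lipschitz function of $z^k$ with respect to $\|\cdot\|_G$, also when $\gamma=0$. It follows that $\|X^k-\hat X^k\|=O(1/y_0)$ for all $k\ge2$. Since $\hat X^k_{11}=1+\frac12\sin\psi(k)$, we obtain (4.4) by taking $y_0$ large.

Finally,

$$\frac1k\sum_{l=1}^k\sin(\nu\log l+\psi_0)=\operatorname{Im}\frac{e^{i\psi_0}k^{i\nu}}{1+i\nu}+o(1),$$

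and the upper and lower limits of this expression are $\pm1/\sqrt{1+\nu^2}$. For $\varepsilon<1/(2\sqrt{1+\nu^2})$ the averages of $X^k$ therefore do not converge, and neither does $X^k$. □

The example has several further consequences.

1. *Starting point.* The failure occurs from an optimal $X^0=Y^0=X_c$. Replacing $B_0$ by $B_0+\beta\hat U^0$ changes the objective by a constant on $\Omega$, and it produces the same primal iterates from $U^0=0$.
2. *Second-order cones.* The run from $(X_c,X_c,\hat U^0)$ stays block diagonal, and $\mathbb S^2_+$ is isometric to a second-order cone. So Theorem 3.5 does not extend even to second-order cone programs.
3. *Other methods.* For $\gamma=0$ the iteration is Douglas–Rachford splitting. In general, eliminating $Y^k$ gives the primal–dual method of Chambolle and Pock [4] for the constraint $X\in\Omega$, with step sizes $1/\kappa$ and $\beta$.
4. *Infeasible problems.* Append to (4.1) a $1\times1$ block equal to $-1$. On block diagonal starting points the iteration decouples. This gives an infeasible problem in which $F$ is a segment and $X^k$ does not converge.

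## 5. Concluding Remarks

For convex quadratic constraints, the usual KKT assumption can be removed from the primal convergence theory of the ADM. The method converges whenever the least-violation problem is bounded below. For the semidefinite constraint it cannot be removed, even with a compact feasible set and no duality gap, and averaging does not help.

The proofs show where the difference comes from. A quadratic constraint that is active throughout the solution set is invariant along that set, so its multiplier cannot move the iterates along it. The semidefinite cone has no such invariance along a singular face.

Two questions remain open. We do not know whether $X^k$ converges on every CQCQSDP that has a positive definite feasible matrix and a nonempty bounded solution set. We have also given no rate in Theorem 3.5. Error bounds for convex quadratic inequalities [16] suggest that a polynomial rate may hold.
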